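\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\PPP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Universal consistency without restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk proved in 2006 that, for a continuous convex loss function of
  compact type, one on-line algorithm predicts asymptotically as well as
  every continuous prediction rule on every precompact sequence of data
  and observations.  This paper gives a short elementary proof.  The
  algorithm merges nearest-neighbour experts by regret matching, and it
  replaces a proposed prediction by a fixed default unless that prediction
  has beaten the default in some earlier round.  This precaution takes the
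  place of the whole reduction to the compact case used in earlier proofs.
  The argument also gives the randomized version of the theorem, and it
  does not need the data and observation spaces to be locally compact.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In competitive on-line prediction nothing stochastic is assumed about the
observations, and an algorithm is judged by comparing its loss with the
losses of a class of prediction rules.  The main result of Vovk's paper
\cite{vovk:statements}, its Theorem~1, says that this class can consist of
all continuous rules.  Our purpose is to prove this result from first
principles.

The earlier proofs have two stages.  The first treats compact spaces.  In
\cite{vovk:statements} this is done by defensive forecasting, using Ky
Fan's minimax theorem, a universal reproducing kernel Hilbert space on the
Hilbert cube, and continuous approximate minimizers of expected loss.  In
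\cite{vovk:stationary} Vovk shortened the first stage by applying the Weak
Aggregating Algorithm \cite{kalnishkan/vyugin} to a dense sequence in a
space of continuous functions.  The second stage, in both papers, removes
compactness.  The algorithm guesses a compact set for the data and
observations, and restarts whenever the guess fails.  A winning strategy
in a topological game of Gruenhage's keeps the number of restarts finite,
and a further construction deforms each continuous rule into one with
values in a prescribed compact set.  The proof in \cite{vovk:stationary},
written for predictions in a Banach space, is the simplest I know of that
covers non-compact spaces and unbounded losses.  There are shorter
arguments for compact data spaces when the loss is bounded and uniformly
continuous \cite{vovk:markov}, or quadratic with a known bound on the
observations (\cite{vovk:entropy}, Section~2).

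The proof below has one stage, and its algorithm never refers to a compact
set or to a bound on the losses.  It rests on the following rule: fix a
default prediction, and use it in place of any prediction that has never
yet done better than the default.  The predictions that pass this test
automatically lie in a single compact set, and each individual prediction
is rejected to our disadvantage at most once.  What remains is a
sum-of-squares calculation and an appeal to uniform continuity.  There are
no restarts, learning rates, infinite mixtures, or function spaces.

I have not met this screening rule elsewhere, although it is akin to
clipping predictions to the range of the past observations in on-line
regression (see, e.g., \cite{gerchinovitz}).  The other ingredients are
known.  The weights are Hart and Mas-Colell's regret matching
\cite{hart/mas-colell}, whose analysis goes back to Blackwell
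\cite{blackwell} (see also \cite{cesabianchi/lugosi}, Section~2.1), and
letting the pool of experts grow slowly is folklore.  Piecewise constant
experts with values in a countable dense set are used in
\cite{vovk:markov}, with partitions fixed in advance.  Cells centred at
the data points are used by Hazan and Megiddo \cite{hazan/megiddo} in
on-line learning and by Gy\"orfi and Weiss \cite{gyorfi/weiss} in
statistical learning.  No result of these papers will be assumed.

Section~\ref{sec:results} states the deterministic and randomized
theorems, and Section~\ref{sec:algorithm} describes the algorithm.  The
theorems are proved in Sections~\ref{sec:proof-det}
and~\ref{sec:proof-rand}.  Section~\ref{sec:conclusion} discusses what is
gained by dropping local compactness and what the method does not give.

\section{Universal consistency}
\label{sec:results}

All definitions in this section are those of \cite{vovk:statements}.  We
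are given three non-empty metric spaces, the \emph{data space} $\X$, the
\emph{prediction space} $\Gamma$, and the \emph{observation space} $\Y$,
together with a \emph{loss function}
$\lambda:\X\times\Gamma\times\Y\to\mathbb{R}$.  Each of the three metrics
is denoted by $\rho$.  Two players, who see all earlier moves, take turns
as follows.

\bigskip

\noindent
\textsc{Prediction protocol}\nopagebreak
\begin{tabbing}
  \qquad\=\kill
  FOR $n=1,2,\dots$:\\
  \> Reality reveals a datum $x_n\in\X$.\\
  \> Predictor chooses a prediction $\gamma_n\in\Gamma$.\\
  \> Reality reveals an observation $y_n\in\Y$.\\
  END FOR.
\end{tabbing}

\noindent
An \emph{on-line prediction algorithm} is a strategy for Predictor, and a
\emph{prediction rule} is a function $D:\X\to\Gamma$.  We write
\[
  \ell_n(\gamma):=\lambda(x_n,\gamma,y_n)
\]
for the loss of $\gamma$ in round $n$.  Reality's sequence
$x_1,y_1,x_2,y_2,\ldots$ is \emph{precompact} if the sets
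$\{x_1,x_2,\ldots\}$ and $\{y_1,y_2,\ldots\}$ have compact closures.  The
loss function is \emph{compact-type} if, given compact $A\subseteq\X$,
compact $B\subseteq\Y$, and a number $M$, one can find a compact
$C\subseteq\Gamma$ such that
\begin{equation}\label{eq:compact-type}
  \bigl(x\in A,\ y\in B,\ \lambda(x,\gamma,y)\le M\bigr)
  \Longrightarrow \gamma\in C.
\end{equation}

\subsection*{Deterministic prediction algorithms}

An algorithm is \emph{universally consistent} if its predictions satisfy
\begin{equation}\label{eq:goal}
  \limsup_{N\to\infty}\frac1N\sum_{n=1}^N
  \bigl(\ell_n(\gamma_n)-\ell_n(D(x_n))\bigr)\le0
\end{equation}
for every precompact sequence and every continuous prediction rule $D$.

\begin{theorem}\label{thm:det}
  Let $\X$ and $\Y$ be metric spaces and let $\Gamma$ be a convex subset
  of a Fr\'echet space.  Every continuous compact-type loss function
  $\lambda(x,\gamma,y)$ that is convex in $\gamma$ admits a universally
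  consistent on-line prediction algorithm.
\end{theorem}

This is Theorem~1 of \cite{vovk:statements} without the assumption, made
there, that $\X$ and $\Y$ are locally compact.

\subsection*{Randomized prediction algorithms}

Let $\PPP(\Gamma)$ be the space of Borel probability measures on $\Gamma$
with the topology of weak convergence.  \emph{Randomized} algorithms and
rules output elements of $\PPP(\Gamma)$ instead of elements of $\Gamma$.
A randomized algorithm is \emph{universally consistent} if, for every
precompact sequence and every continuous $D:\X\to\PPP(\Gamma)$,
\begin{equation}\label{eq:goal-rand}
  \limsup_{N\to\infty}\frac1N\sum_{n=1}^N
  \bigl(\ell_n(g_n)-\ell_n(d_n)\bigr)\le0
  \quad\text{a.s.},
\end{equation}
where the random elements $g_n\sim\gamma_n$ and $d_n\sim D(x_n)$,
$n=1,2,\ldots$, are all independent.

\begin{theorem}\label{thm:rand}
  Let $\X$, $\Gamma$, and $\Y$ be metric spaces.  Every continuous
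  compact-type loss function admits a universally consistent randomized
  on-line prediction algorithm.
\end{theorem}

For locally compact $\X$ and $\Y$ this is Theorem~2 of
\cite{vovk:statements}.

\section{The prediction algorithm}
\label{sec:algorithm}

Taking one-point sets $A$ and $B$ and $M=1,2,\ldots$ in
(\ref{eq:compact-type}), we cover the metric space $\Gamma$ by countably
many compact sets.  So it has a countable dense subset $Q$.  Fix any
$q_0\in Q$ and call it the \emph{default}.

An \emph{expert} is a finite sequence $e=(q_1,\ldots,q_m)$, $m\ge1$, of
elements of $Q$.  Its \emph{advice} in round $n$ is
\[
  a_n^e:=q_{i(m,n)},
\]
where $i(m,n)$ is the index $i\le\min(m,n)$ for which $x_i$ is nearest to
$x_n$ (the smallest such index in case of ties).  Its \emph{screened
advice} is
\[
  b_n^e:=
  \begin{cases}
    a_n^e & \text{if $\ell_t(a_n^e)<\ell_t(q_0)$ for some $t<n$}\\
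    q_0   & \text{otherwise.}
  \end{cases}
\]
Both are known to Predictor once he has seen $x_n$.  There are countably
many experts; enumerate them, and let $E_n$ consist of the first
$\lfloor\sqrt n\rfloor$.

Predictor keeps a \emph{regret} $R_n^e$ for each expert, starting from
$R_0^e:=0$.  Write $u^+:=\max(u,0)$.  In round $n$ he takes weights
$p_n^e$, $e\in E_n$, that sum to $1$ and are proportional to
$(R_{n-1}^e)^+$ (equal weights if all these numbers are zero), and
predicts
\begin{equation}\label{eq:prediction}
  \gamma_n:=\sum_{e\in E_n}p_n^e\,b_n^e.
\end{equation}
This finite convex combination belongs to $\Gamma$.  After seeing $y_n$ he
sets $R_n^e:=R_{n-1}^e+r_n^e$, where
\[
  \bar\ell_n:=\sum_{e\in E_n}p_n^e\,\ell_n(b_n^e),
  \qquad
  r_n^e:=
  \begin{cases}
    \bar\ell_n-\ell_n(b_n^e) & \text{if $e\in E_n$}\\
    0 & \text{otherwise.}
  \end{cases}
\]

\section{Proof of Theorem \ref{thm:det}}
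\label{sec:proof-det}

Fix a precompact sequence, and let $A$ and $B$ be the closures of
$\{x_1,x_2,\ldots\}$ and $\{y_1,y_2,\ldots\}$.  We first compare the
algorithm with the unscreened advice of one expert.

\begin{lemma}\label{lem:experts}
  For every expert $e$,
  \[
    \sum_{n=1}^N\bar\ell_n\le\sum_{n=1}^N\ell_n(a_n^e)+O(N^{3/4}),
  \]
  where the implied constant may depend on $e$ and on Reality's sequence.
\end{lemma}

\begin{proof}
  Let $M$ be the maximum of $\lambda(x,q_0,y)$ over $A\times B$, and take
  $C$ as in (\ref{eq:compact-type}).  Every screened advice, of any expert
  in any round, has loss at most $M$ in some round, and so lies in $C$.
  Hence $|r_n^e|\le c$ for all $n$ and $e$, where $c$ is twice the maximum
  of $|\lambda|$ on the compact set $A\times C\times B$.

  Let $S_n:=\sum_e\bigl((R_n^e)^+\bigr)^2$; only $e\in E_n$ contribute to
  this sum and to those below.  Since $\sum_{e\in E_n}p_n^er_n^e=0$, the
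  choice of weights gives $\sum_e(R_{n-1}^e)^+r_n^e=0$.  Using
  $((u+v)^+)^2\le(u^++v)^2$, we obtain
  \[
    S_n\le\sum_e\bigl((R_{n-1}^e)^++r_n^e\bigr)^2
    =S_{n-1}+\sum_e(r_n^e)^2
    \le S_{n-1}+c^2\sqrt n.
  \]
  Therefore $R_N^e\le\sqrt{S_N}\le cN^{3/4}$ for all $N$ and $e$.

  Now fix $e=(q_1,\ldots,q_m)$.  If $\ell_n(a_n^e)<\ell_n(b_n^e)$, then
  $a_n^e$ was replaced by $q_0$, and $n$ is the first round in which the
  point $a_n^e\in\{q_1,\ldots,q_m\}$ has a smaller loss than $q_0$.  This
  happens for at most $m$ values of $n$.  Also, $e\in E_n$ from some $n$
  on.  So $\bar\ell_n-\ell_n(a_n^e)\le r_n^e$ for all but finitely many
  $n$, and
  \[
    \sum_{n=1}^N\bigl(\bar\ell_n-\ell_n(a_n^e)\bigr)
    \le R_N^e+O(1)\le cN^{3/4}+O(1).
    \qedhere
  \]
\end{proof}

Let $D$ be a continuous prediction rule and let $\epsilon>0$.  There is
$\delta>0$ such that, for all $x,x'\in A$, $y\in B$, and
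$\gamma\in\Gamma$,
\begin{equation}\label{eq:uniform}
  \bigl(\rho(x,x')<\delta,\ \rho(\gamma,D(x'))<\delta\bigr)
  \Longrightarrow
  \lambda(x,\gamma,y)\le\lambda(x,D(x),y)+\epsilon.
\end{equation}
(Otherwise take a counterexample for each $\delta=1,1/2,1/3,\ldots$\,.
Along a subsequence $(x,y)$ tends to some $(x^*,y^*)\in A\times B$.  Then
$x'\to x^*$ and $\gamma\to D(x^*)$, so both losses in (\ref{eq:uniform})
tend to $\lambda(x^*,D(x^*),y^*)$, a contradiction.)

The open balls of radius $\delta$ around $x_1,x_2,\ldots$ cover the
compact set $A$, so for some $m$ the first $m$ of them do.  Thus
\begin{equation}\label{eq:net}
  \rho\bigl(x_n,x_{i(m,n)}\bigr)<\delta\quad\text{for all }n
\end{equation}
(for $n\le m$ the distance is zero).  For $i=1,\ldots,m$ choose $q_i\in Q$
with $\rho(q_i,D(x_i))<\delta$, and let $e:=(q_1,\ldots,q_m)$.  By
(\ref{eq:uniform}) and (\ref{eq:net}),
$\ell_n(a_n^e)\le\ell_n(D(x_n))+\epsilon$ for all $n$.  The convexity of
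$\ell_n$ and Lemma~\ref{lem:experts} now give
\[
  \sum_{n=1}^N\ell_n(\gamma_n)
  \le\sum_{n=1}^N\bar\ell_n
  \le\sum_{n=1}^N\ell_n(D(x_n))+\epsilon N+O(N^{3/4}).
\]
As $\epsilon$ was arbitrary, (\ref{eq:goal}) holds.  \qed

\section{Proof of Theorem \ref{thm:rand}}
\label{sec:proof-rand}

Use the same algorithm, but instead of (\ref{eq:prediction}) let
$\gamma_n$ be the distribution of $b_n^e$ when $e\in E_n$ is drawn with
probability $p_n^e$.  Fix a precompact sequence and keep the notation $A$,
$B$, $M$, $C$.  Lemma~\ref{lem:experts} made no use of convexity and
remains true.  The random variables $\ell_n(g_n)$ have means $\bar\ell_n$,
and they are uniformly bounded because $g_n\in C$.

Let $D:\X\to\PPP(\Gamma)$ be continuous and let $\epsilon>0$.  The losses
$\ell_n(d_n)$ need not be integrable, so we first round all predictions to
a finite subset of $Q$.  Since $A\times B$ is compact, the function
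\[
  h(\gamma',\gamma):=\max_{(x,y)\in A\times B}
  \bigl(\lambda(x,\gamma',y)-\lambda(x,\gamma,y)\bigr)
\]
is continuous on $\Gamma^2$.  It vanishes on the diagonal and $Q$ is
dense, so the open sets $V_q:=\{\gamma\mid h(q,\gamma)<\epsilon\}$,
$q\in Q$, cover $\Gamma$.  By (\ref{eq:compact-type}), $V_{q_0}$ contains
the complement of the compact set $C$.  Hence there is a finite
$F\subseteq Q$ such that the sets $V_q$, $q\in F$, cover $\Gamma$.  The
functions
\[
  \phi_q(\gamma):=
  \frac{(\epsilon-h(q,\gamma))^+}
       {\sum_{q'\in F}(\epsilon-h(q',\gamma))^+},
  \qquad q\in F,
\]
are continuous and non-negative, sum to $1$, and satisfy
\begin{equation}\label{eq:rounding}
  \sum_{q\in F}\phi_q(\gamma)\ell_n(q)\le\ell_n(\gamma)+\epsilon
  \quad\text{for all $n$ and all $\gamma\in\Gamma$.}
\end{equation}

Let $\pi_q(x)$ be the mean of $\phi_q$ under $D(x)$.  By the definition of
weak convergence, $\pi_q$ is continuous, and so uniformly continuous on
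$A$.  The numbers $\ell_n(q)$, $q\in F$, are bounded uniformly in $n$.
Choosing $m$ as in (\ref{eq:net}) for a small enough $\delta$, we
therefore have, for all $n$,
\[
  \sum_{q\in F}\pi_q\bigl(x_{i(m,n)}\bigr)\ell_n(q)
  \le\sum_{q\in F}\pi_q(x_n)\ell_n(q)+\epsilon.
\]
The left-hand side is the average of $\ell_n(a_n^e)$ over the finitely
many experts $e=(q_1,\ldots,q_m)\in F^m$, taken with the weights
$\prod_{i=1}^m\pi_{q_i}(x_i)$.  Averaging Lemma~\ref{lem:experts} with
these weights gives
\[
  \sum_{n=1}^N\bar\ell_n
  \le\sum_{n=1}^N\sum_{q\in F}\pi_q(x_n)\ell_n(q)+\epsilon N+O(N^{3/4}).
\]

By the strong law of large numbers, independent uniformly bounded random
variables $\xi_n$ satisfy $\sum_{n=1}^N(\xi_n-\mathbb{E}\xi_n)=o(N)$
almost surely.  Applying this to $\ell_n(g_n)$ and to
$\sum_{q\in F}\phi_q(d_n)\ell_n(q)$, and then using (\ref{eq:rounding}),
we find that almost surely
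\begin{align*}
  \sum_{n=1}^N\ell_n(g_n)
  &\le\sum_{n=1}^N\sum_{q\in F}\phi_q(d_n)\ell_n(q)+\epsilon N+o(N)\\
  &\le\sum_{n=1}^N\ell_n(d_n)+2\epsilon N+o(N).
\end{align*}
Taking $\epsilon=1,1/2,1/3,\ldots$ proves (\ref{eq:goal-rand}).  \qed

\section{Conclusion}
\label{sec:conclusion}

\subsection*{The size of the data space}

The concluding section of \cite{vovk:statements} asks whether local
compactness of $\X$ can be relaxed.  For universal consistency as defined
there, Theorems~\ref{thm:det} and~\ref{thm:rand} show that it can be
omitted.

One consequence is that the whole past may serve as the datum.  The space
$(\X\times\Y)^{\infty}\times\X$ of histories
$(\ldots,x_{n-1},y_{n-1},x_n)$ is metrizable, though in general not
locally compact, and the histories stay in a compact set when all the data
and observations do.  Continuous prediction rules on this space are the
continuous stationary strategies of \cite{vovk:stationary}.  The loss
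functions called large at infinity in that paper are compact-type, by a
finite covering of $B$.  Its Theorems~3 and~4 are therefore special cases
of the theorems above.

\begin{remark}
  Metrizability of $\X$ cannot be omitted as well, even for compact
  Hausdorff $\X$.  Let $\Omega$ be the set of all infinite binary
  sequences, $\X:=\{0,1\}^{\Omega}$ with the product topology,
  $\Gamma:=[0,1]$, $\Y:=\{0,1\}$, and $\lambda(x,\gamma,y):=|y-\gamma|$.
  Reality defines $x_n$ by $x_n(\omega):=\omega_n$ and chooses $y_n$ with
  $|y_n-\gamma_n|\ge1/2$.  Predictor loses at least $1/2$ in every round,
  whereas the continuous rule $D(x):=x(\omega)$, with
  $\omega:=(y_1,y_2,\ldots)$, loses nothing.
\end{remark}

\subsection*{Limitations}

The argument is asymptotic.  The term $O(N^{3/4})$ in
Lemma~\ref{lem:experts} hides the cost of waiting for an expert to enter
the pool, which can be enormous.  Nothing here replaces the explicit loss
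bound of \cite{vovk:statements} (its Theorem~6) or its results on
calibration.

As Vovk points out, precompactness may also be too strong a demand on
Reality when the compact subsets of $\X$ are small.  For measurable rules
and losses that are powers of a metric, Blanchard and Jaillet
\cite{blanchard/jaillet} characterize the data processes under which
universal consistency is attainable.  It would be interesting to have such
a characterization for continuous rules and general compact-type loss
functions.

\end{document}
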